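# The Sample Complexity of the Two-Sample Problem for an Arbitrary Function Class

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many observations are needed to decide whether two distributions are equal, or differ by $\varepsilon$ in the expectation of some function from a given class $\mathcal F$. We answer in terms of one quantity, the overlap dimension, which depends only on inner products between pairs of alternatives. For densities bounded by two, it equals the sample complexity up to universal constant factors, for every class, accuracy and confidence level. With no assumption on the distributions, it gives the sample complexity $\tau(\mathcal F)/\varepsilon^2$ of every VC class once $\varepsilon$ is small. The coefficient $\tau(\mathcal F)$ takes every order between $\sqrt d$ and $d$, where $d$ is the VC dimension. For halfspaces, balls and orthants in $\mathbb R^m$, the sample complexity at error probability $\delta$ has order $(m+\log(1/\delta))/\varepsilon^2$ for all $\varepsilon\le1/2$. Our main step is a converse to the second moment method: for any set of bounded alternatives, we construct a test that attains Ingster's lower bound up to a constant factor.

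## 1. Introduction

This paper concerns the amount of data needed to compare two distributions when only certain differences between them matter. These differences are specified by a function class $\mathcal F$, through the integral probability metric
$$d_{\mathcal F}(p,q)=\sup_{f\in\mathcal F}|\mathbf E_pf-\mathbf E_qf|$$
(Müller, 1997). In change detection, $\mathcal F$ is the family of events being monitored (Kifer et al., 2004). In domain adaptation, it is built from the classifiers that will be carried from one domain to the other (Ben-David et al., 2007). Orthants and halfspaces give multivariate Kolmogorov-Smirnov distances.

The usual test estimates all the expectations at once. For a class of VC dimension $d$, this takes $O(d/\varepsilon^2)$ observations. Testing can be much cheaper: for the class of all subsets of $d$ points, $O(\sqrt d/\varepsilon^2)$ observations suffice when $\varepsilon$ is small. Sharp rates have been found one class at a time. To our knowledge, no quantity was known to locate a general class between these extremes.

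We show that the right quantity is the one already used to prove lower bounds. Draw two alternatives independently from a prior, and take their inner product. If this has exponential tails at scale $1/n$, the second moment method shows that order $n$ observations are necessary. We prove that if no prior has this property, then order $n$ observations are sufficient. The set of alternatives need not be convex, smooth or symmetric.

This gives three results for the two-sample problem. First, it determines the sample complexity of every class when the densities are bounded. Second, it determines the distribution-free sample complexity of every VC class for $\varepsilon\le d^{-Cd}$. Some restriction on $\varepsilon$ is necessary for this formula, but we do not know the weakest one. Third, for halfspaces, balls and orthants we obtain the distribution-free sample complexity at all accuracies, and find that testing is as hard as estimation.

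Section 2 defines the overlap dimension and derives a witness function from it. Section 3 recalls the second moment lower bound and reviews earlier work. We construct the matching test in Section 4, and apply it to bounded densities in Section 5. Section 6 treats the distribution-free problem and gives examples. The longer proofs for that section are in Appendix A.

## 2. The Overlap Dimension

In Section 2.1, we state the problem, define the overlap dimension and record its basic properties. In Section 2.2, we show that a bound on the overlap dimension yields one function which is large on every alternative.

### 2.1 Definition of the Overlap Dimension

Throughout, $\delta\in(0,1/3]$ and $\ell=\log(1/\delta)>1$. The letters $c,C$ denote positive universal constants, which may change from line to line, and $\asymp$ means equality up to such constants. Points of the sample space $\mathcal X$ are assumed measurable.

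**Problem 1.** *A test receives $n$ independent observations from each of $p$ and $q$. With probability at least $1-\delta$, it must accept if $p=q$ and reject if $d_{\mathcal F}(p,q)\ge\varepsilon$. What is the least $n$ for which such a test exists?*

We write $n_{\mathcal F}(\varepsilon,\delta)$ for the answer when $p$ and $q$ are unrestricted. We write $n_{\mathcal F,\lambda}(\varepsilon,\delta)$ for the answer when both have density at most $2$ with respect to a known probability measure $\lambda$. Other density bounds are treated in Section 5.

**Definition 1.** *Let $\Theta$ be a nonempty subset of a real Hilbert space. A prior is a finitely supported probability measure. It is $t$-diffuse if two independent draws $\theta,\theta'$ satisfy*
$$\mathbf E\cosh\big(t\langle\theta,\theta'\rangle\big)\le1/\delta .$$
*The overlap dimension $D_\delta(\Theta)$ is the supremum of those $t\ge0$ for which $\Theta$ supports a $t$-diffuse prior.*

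We set $D_\delta(\emptyset)=0$. Clearly $D_\delta(\rho\Theta)=\rho^{-2}D_\delta(\Theta)$ for $\rho>0$.

We shall often use the Schur product theorem, which says that entrywise products of positive semidefinite matrices are positive semidefinite. Writing $A^{\circ k}$ for the entrywise power and expanding $(A+(B-A))^{\circ k}$, we obtain
$$0\preceq A\preceq B\quad\Longrightarrow\quad A^{\circ k}\preceq B^{\circ k}. \tag{1}$$

**Lemma 2.** *Let $\theta$ be drawn from a $t$-diffuse prior.*

1. *If $P$ is a linear map of norm at most one between Hilbert spaces, then the law of $P\theta$ is $t$-diffuse. So is the law of $a(\theta)\theta$, for any function $a$ with $|a|\le1$.*
2. *Conditioning on an event of probability at least $1/2$ gives a $(t/3)$-diffuse prior. Moreover $D_{\delta/4}\le3D_\delta$.*
3. *If $\|e\|\le1$ and $s>0$, then $\Pr(|\langle\theta,e\rangle|\ge s)\le\sqrt{2/\delta}\,\exp(-ts^2/2)$.*

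**Proof.** For the first claim, the Gram matrix of the vectors $P\theta$ is dominated by that of the vectors $\theta$. Apply (1) to each term in the power series of $\cosh$. Multiplication by $a(\theta)$ can only decrease $|\langle\theta,\theta'\rangle|$.

For the second claim, conditioning increases the expectation to at most $4/\delta$. Since $\cosh^3(x/3)\le\cosh x$, Jensen's inequality shows that replacing $t$ by $t/3$ reduces it to at most $(4/\delta)^{1/3}\le1/\delta$. The same computation compares $D_{\delta/4}$ with $D_\delta$.

For the third claim, apply the first to $\theta\mapsto\langle\theta,e\rangle$. This gives $\Pr(|\langle\theta,e\rangle|\ge s)^2\cosh(ts^2)\le1/\delta$. ∎

### 2.2 A Witness Function for a Set of Alternatives

We use the kernel mean embedding and its witness function, as in Gretton et al. (2008, Sections 2.2 and 2.3). For a positive definite kernel $\kappa$, a prior $\pi$ has the embedding $m_\pi=\mathbf E_{g\sim\pi}\kappa(g,\cdot)$ in the associated reproducing kernel Hilbert space. It satisfies
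$$m_\pi(\theta)=\langle m_\pi,\kappa(\theta,\cdot)\rangle,\qquad\|m_\pi\|^2=\mathbf E\,\kappa(g,g'),$$
where $g,g'$ are independent draws from $\pi$. Our kernel is defined on the set of alternatives.

**Lemma 3.** *Let $\Theta$ be a nonempty subset of the unit ball with $D_\delta(\Theta)<\infty$. Put $t=3D_\delta(\Theta)$ and $s_k=k!/t^k$. There are a number $J\ge8/(9\delta^2)$ and a prior $\pi$ on $\Theta$ with the following properties.*

1. *For every even $k\ge2$, we have $\mathbf E\langle g,g'\rangle^k\le2Js_k$.*
2. *For every $\theta\in\Theta$, there is an even $k$ with $2\le k\le2et$ and $\mathbf E\langle g,\theta\rangle^k\ge2^{-k}Js_k$.*

**Proof.** The kernel
$$\kappa(\theta,\theta')=\cosh(t\langle\theta,\theta'\rangle)-1=\sum_{k\ge2\text{ even}}\langle\theta,\theta'\rangle^k/s_k$$
is posit definite and bounded on $\Theta$. Let $m^*$ be the element of least norm in the closed convex hull of $\{\kappa(\theta,\cdot):\theta\in\Theta\}$, and let $J=\|m^*\|^2$.

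Point masses show that $D_\delta(\Theta)\ge\ell>0$. Hence $t/2>D_\delta(\Theta)$, and no prior on $\Theta$ is $(t/2)$-diffuse. As $\cosh x\ge\cosh^2(x/2)$, it follows that $J\ge\delta^{-2}-1\ge8/(9\delta^2)$.

Minimality of the norm gives $\langle m^*,\kappa(\theta,\cdot)-m^*\rangle\ge0$. Thus $m^*(\theta)\ge J$ for all $\theta\in\Theta$. Since $\kappa$ is bounded, convergence in norm implies uniform convergence. We may therefore choose a prior with
$$\|m_\pi\|^2\le2J,\qquad m_\pi(\theta)\ge J/2\quad\text{for all }\theta\in\Theta .$$
The first inequality gives the first property, because every term of the series is nonnegative. The second, together with $\sum_{k\ge2\text{ even}}2^{-k}=1/3$, gives an even $k\ge 2$ with $\mathbf E\langle g,\theta\rangle^k\ge2^{-k}Js_k$. Here the left side is at most one, while $J\ge1$ and $s_k\ge(k/(et))^k$. Hence $k\le2et$. ∎

## 3. Background Material

We first recall how a diffuse prior gives a lower bound. We then describe what is known about Problem 1, and about the tightness of this method.

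### 3.1 The Second Moment Lower Bound

The following argument is classical (Ingster and Suslina, 2003; Baraud, 2002). We include it to fix the constants.

**Lemma 4.** *Let $P_0$ and $(P_\theta)_{\theta\in\Theta}$ be laws of the data whose likelihood ratios satisfy*
$$\mathbf E_0[L_\theta L_{\theta'}]\le\exp(2n|\langle\theta,\theta'\rangle|).$$
*Suppose a test rejects with probability at most $\delta$ under $P_0$, and at least $2/3$ under every $P_\theta$. Then $n\ge D_\delta(\Theta)/14$.*

**Proof.** Otherwise there is a $14n$-diffuse prior. Let $L$ be the average of $L_\theta$ under it. By Jensen's inequality and $e^{|x|}\le2\cosh x$, we have $\mathbf E_0L^2\le(2/\delta)^{1/7}$. If $\varphi\in[0,1]$ is the rejection probability given the data, then
$$\tfrac49\le(\mathbf E_0[\varphi L])^2\le\delta(2/\delta)^{1/7}\le6^{1/7}/3<\tfrac49,$$
a contradiction. ∎

### 3.2 Previous Work

The uniform convergence test for VC classes was analysed by Kifer et al. (2004). The closest general study is that of Bun et al. (2026), who consider the one-sample version of Problem 1. They prove an upper bound in terms of Rademacher complexity and lower bounds in terms of VC dimension. They also exhibit classes for which their upper bound is tight up to a logarithm.

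Sharp rates are known for particular classes. For all subsets of $d$ points, Chan et al. (2014) proved
$$n_{\mathcal F}(\varepsilon,1/3)\asymp d^{2/3}\varepsilon^{-4/3}+d^{1/2}\varepsilon^{-2}. \tag{2}$$
Unions of intervals were settled by Diakonikolas et al. (2015), and unions of rectangles were studied by Diakonikolas et al. (2024). For several classes of bounded densities, Arias-Castro et al. (2018) and Gerber and Polyanskiy (2024) showed that the one-sample and two-sample rates agree, using quadratic statistics.

For arbitrary hypotheses, the minimax error is determined by the total variation distance between mixtures of $n$-fold product measures (Kraft, 1955; Le Cam, 1973). For convex hypotheses, the sample complexity reduces to a Hellinger distance between single observations. The alternative in Problem 1 is not convex, and Lemma 4 is the standard substitute. Its tightness has been established case by case, by designing a matching test. Polyanskiy and Wu (2019) used convex duality to prove tightness of a different lower bound, the two-point method for estimating linear functionals.

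Pairwise correlations also define the statistical query dimension (Feldman et al., 2017). The expansion of the second moment by degree, used in Lemma 3, underlies the low-degree method (Kunisky et al., 2019; Brennan et al., 2021). These theories use small correlations to rule out restricted families of algorithms. Our task is to turn large correlations into a test.

## 4. A Test Based on Products of Block Means

We work with independent copies $\xi_1,\dots,\xi_n$ of a random linear functional $\xi$, meaning a linear map from the Hilbert space to square integrable random variables. We assume only that, for every $g$,
$$\mathbf E\,\xi(g)=\langle\theta,g\rangle,\qquad\operatorname{Var}\xi(g)\le\sigma^2\|g\|^2. \tag{3}$$
Section 4.1 introduces a statistic and bounds both of its tails. Section 4.2 gives the test.

### 4.1 The Statistic and a Bound on Its Inverse Moment

Lemma 3 suggests estimating $\mathbf E_g\langle g,\theta\rangle^k$. An unbiased estimate is obtained by dividing the sample into $k$ blocks, multiplying the block means of $\xi(g)$, and averaging over $g$. However, a product of $k$ independent variables of mean one and variance $v$ has second moment $(1+v)^k$. Chebyshev's inequality then requires $v\lesssim1/k$, which loses a factor $k$ in the sample size.

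We avoid this loss by squaring the estimate and adding a covariance bound to each factor. Let $\pi$ be a probability vector in $\mathbb R^M$, and let $Q$ be a positive semidefinite $M\times M$ matrix. For $u_1,\dots,u_k\in\mathbb R^M$, define
$$T(u_1,\dots,u_k)=\sum_{a,a'=1}^M\pi_a\pi_{a'}\prod_{j=1}^k\big(u_j(a)u_j(a')+Q_{aa'}\big). \tag{4}$$
This is nonnegative by the Schur product theorem.

**Lemma 5.** *Let $u_1,\dots,u_k$ be independent and identically distributed, with mean $z$ and covariance $\Sigma\preceq Q$. If $z=0$, then*
$$\mathbf E\,T\le2^k\sum_{a,a'}\pi_a\pi_{a'}(Q_{aa'})^k .$$
*For any $z$, with the convention $1/0=\infty$,*
$$\mathbf E\,[1/T]\le4^k\Big(\sum_a\pi_az(a)^k\Big)^{-2}.$$

**Proof.** If $z=0$, then $\mathbf E\,T=\pi^\top(\Sigma+Q)^{\circ k}\pi$, and (1) gives the first bound.

For the second, fix all arguments except $u=u_j$. Then
$$T=u^\top Au+s,\qquad s=\operatorname{tr}(AQ),\qquad A_{aa'}=\pi_a\pi_{a'}\prod_{i\ne j}\big(u_i(a)u_i(a')+Q_{aa'}\big),$$
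and $A$ is positive semidefinite. Put $w=u-z$, so that $\mathbf E\,w^\top Aw=\operatorname{tr}(A\Sigma)\le s$. If $s>0$, then
$$z^\top Az+s\le2u^\top Au+2w^\top Aw+s\le(u^\top Au+s)\Big(2+\frac{2w^\top Aw}{s}\Big).$$
Dividing and taking the expectation over $u$ gives
$$\mathbf E\,\frac1{u^\top Au+s}\le\frac4{z^\top Az+s}.$$
This also holds if $s=0$, since then $Aw=0$ almost surely.

Thus one argument can be replaced by its mean at the cost of a factor four, whatever the values of the others. By independence and Tonelli's theorem, $k$ such steps give $\mathbf E[1/T]\le4^k/T(z,\dots,z)$. Finally, (1) gives
$$T(z,\dots,z)\ge\pi^\top(zz^\top)^{\circ k}\pi=\Big(\sum_a\pi_az(a)^k\Big)^2. \qquad ∎$$

### 4.2 The Test and Its Error Probabilities

The factor $4^k$ is harmless. The statistic has $k$ factors, so a constant increase in the sample size gains a constant to the power $k$.

**Theorem 6.** *Let $\Theta$ be a nonempty subset of the unit ball, let $\sigma\ge1$, and suppose $n\ge1600\,\sigma^2D_\delta(\Theta)$. There is a test of $\theta=0$ against $\theta\in\Theta$ whose error probability is at most $\delta$ under every law satisfying (3).*

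**Proof.** Replacing $\xi$ by $\xi/\sigma$ and $\Theta$ by $\Theta/\sigma$, we may assume $\sigma=1$. Take $t$, $J$, $s_k$ and $\pi$ from Lemma 3, and let $g_1,\dots,g_M$ be the support of $\pi$.

For each even $k$ with $2\le k\le2et$, form $k$ disjoint blocks of size $b=\lfloor n/k\rfloor$. Since $k\le n$, we have $b\ge n/(2k)$. Let $u_j(a)$ be the mean of $\xi_i(g_a)$ over block $j$, and put $Q_{aa'}=\langle g_a,g_{a'}\rangle/b$. By (3), the vectors $u_j$ have mean $z(a)=\langle g_a,\theta\rangle$ and covariance at most $Q$. Let $T_k$ be the statistic (4). We reject if, for some such $k$,
$$T_k>\gamma_k:=\frac{2Js_k}{\delta}\Big(\frac4b\Big)^k .$$
The same observations are used for every $k$.

If $\theta=0$, Lemmas 3 and 5 give $\mathbf E\,T_k\le2Js_k(2/b)^k$. By Markov's inequality, the rejection probability is at most $\sum_k2^{-k}\delta\le\delta$.

If $\theta\in\Theta$, take the degree $k$ supplied for $\theta$ by Lemma 3. Markov's inequality for $1/T_k$ gives
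$$\Pr(T_k\le\gamma_k)\le\frac{4^k\gamma_k}{(2^{-k}Js_k)^2}=\frac2{J\delta s_k}\Big(\frac{64}b\Big)^k\le\frac{9\delta}4\Big(\frac{128\,et}{n}\Big)^k .$$
The last step uses $J\ge8/(9\delta^2)$, $s_k\ge(k/(et))^k$ and $b\ge n/(2k)$. Since $t\le3n/1600$, the final bracket is less than $2/3$. As $k\ge2$, the probability is at most $\delta$. ∎

The test depends on $\Theta$ through the prior $\pi$. We make no claim about the cost of computing it.

## 5. Sample Complexity for Bounded Densities

We now match the two bounds, first for an arbitrary set of alternatives and then for Problem 1. Fix a probability measure $\lambda$, and let
$$\mathcal B_\lambda=\Big\{\theta\in L^2(\lambda):|\theta|\le1,\ \int\theta\,d\lambda=0\Big\}.$$
We consider $n$ independent observations of one of the following kinds.

- **Two samples.** We observe independent $x\sim p$ and $y\sim q$. Their densities are at most $2$, differ by $2\theta$, and are otherwise unknown.
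- **One sample.** We observe $x$ with density $1+\theta$.
- **Labelled examples.** We observe $x\sim\lambda$ and $y\in\{-1,1\}$, where $\mathbf E[y\mid x]=\theta(x)$.
- **White noise.** We observe $g\mapsto\langle\theta,g\rangle+W(g)$, where $W$ is the isonormal Gaussian process on $L^2(\lambda)$.

**Theorem 7.** *Let $\Theta$ be any nonempty subset of $\mathcal B_\lambda$. In each of the four experiments, the least sample size $n^*$ for testing $\theta=0$ against $\theta\in\Theta$ with error probability $\delta$ satisfies*
$$D_\delta(\Theta)/14\le n^*\le\lceil3200\,D_\delta(\Theta)\rceil .$$

**Proof.** For the upper bound, take $\xi(g)$ to be, respectively,
$$\tfrac12\big(g(x)-g(y)\big),\qquad g(x)-\int g\,d\lambda,\qquad y\,g(x),\qquad\langle\theta,g\rangle+W(g).$$
Each satisfies (3) with $\sigma^2=2$, so Theorem 6 applies.

For the lower bound, restrict the first experiment to the densities $1+\theta$ and $1-\theta$. Writing $r=\langle\theta,\theta'\rangle\in[-1,1]$, the four values of $\mathbf E_0[L_\theta L_{\theta'}]$ are
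$$(1+r)^{2n},\qquad(1+r)^n,\qquad(1+r)^n,\qquad e^{nr}.$$
All are at most $e^{2n|r|}$, so Lemma 4 applies. ∎

To obtain Problem 1, we take
$$\Theta(\mathcal F,\lambda,\varepsilon)=\Big\{\theta\in\mathcal B_\lambda:\ \sup_{f\in\mathcal F}\Big|\int f\theta\,d\lambda\Big|\ge\varepsilon/2\Big\}.$$

**Corollary 8.** *For every probability measure $\lambda$, every class $\mathcal F$ of $\lambda$-integrable functions, every $\varepsilon>0$ and every $\delta\le1/3$,*
$$n_{\mathcal F,\lambda}(\varepsilon,\delta)\asymp D_\delta\big(\Theta(\mathcal F,\lambda,\varepsilon)\big).$$

If the densities are bounded by $B\ge2$, the lower bound is unchanged. The upper bound holds with $2\varepsilon/B$ in place of $\varepsilon$ on the right, by taking $\xi(g)=(g(x)-g(y))/B$ in Theorem 6.

Theorem 7 has three consequences that can be stated without the overlap dimension.

**Corollary 9.** *The following hold for every nonempty $\Theta\subseteq\mathcal B_\lambda$, up to universal constant factors.*

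1. *The four experiments have the same sample complexity.*
2. *Replacing $\Theta$ by $\rho\Theta$, with $0<\rho\le1$, multiplies the sample complexity by $\rho^{-2}$.*
3. *At level $\delta$, power $1-\delta$ needs no more observations than power $2/3$.*

**Proof.** The first claim is immediate, and the second follows from the scaling of $D_\delta$. The third holds because Lemma 4 assumes only power $2/3$. ∎

The first claim transfers testing rates from white noise to densities with no smoothness assumption. Asymptotic equivalence of the experiments themselves is stronger, but requires Hölder smoothness above $1/2$ (Nussbaum, 1996; Brown and Zhang, 1998). For labelled examples, the second claim gives the cost of flipping each label with probability $(1-\rho)/2$.

## 6. Sample Complexity for Arbitrary Distributions

We next remove all assumptions on $p$ and $q$. Section 6.1 determines the sample complexity of a VC class at small $\varepsilon$. Section 6.2 treats geometric classes at all accuracies, and Section 6.3 compares the answer with the VC dimension.

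### 6.1 Classes of Finite VC Dimension

Let $\mathcal F$ be a class of measurable sets, identified with their indicators, of VC dimension $2\le d<\infty$. To avoid questions of measurability we take $\mathcal F$ countable. For the geometric classes below, restricting to rational parameters does not change $d_{\mathcal F}$.

**Definition 10.** *For a finitely supported probability measure $\lambda$, let*
$$\Theta_\lambda=\Big\{\theta\in L^2(\lambda):\ \int\theta\,d\lambda=0,\ \ \sup_{f\in\mathcal F}|\langle\theta,f\rangle|\ge1\Big\}.$$
*The overlap dimension of $\mathcal F$ is $\tau_\delta(\mathcal F)=\sup_\lambda D_\delta(\Theta_\lambda)$.*

This number does not involve $\varepsilon$, and depends only on the restrictions of $\mathcal F$ to finite sets. Taking $\lambda$ uniform on two points separated by some $f\in\mathcal F$, and a point mass at $\theta=(2,-2)$, we see that
$$\tau_\delta(\mathcal F)\ge\ell/4. \tag{5}$$

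**Theorem 11.** *There is a universal constant $C_0$ such that, for all $\delta\le1/3$ and $0<\varepsilon\le d^{-C_0d}$,*
$$n_{\mathcal F}(\varepsilon,\delta)\asymp\frac{\tau_\delta(\mathcal F)}{\varepsilon^2}.$$

The proof is in Appendix A. For the upper bound, we use part of the sample to construct a Hilbert space in which (3) holds. For the lower bound, we project a diffuse prior onto bounded functions.

The lower bound also applies to the one-sample experiment, after changing $\varepsilon$ by a factor of two. In this range, therefore, knowing $q$ in advance saves at most a constant factor in the worst case.

### 6.2 Halfspaces, Balls and Orthants

For these classes no restriction to small $\varepsilon$ is needed. The prior below is a bipartite block model. Its second moment is computed as for the usual block model (Mossel et al., 2015).

**Proposition 12.** *Let $\mathcal F$ be the halfspaces, the Euclidean balls, or the orthants $\{x:x\le v\}$ in $\mathbb R^m$. For all $0<\varepsilon\le1/2$,*
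$$n_{\mathcal F}(\varepsilon,\delta)\asymp\frac{m+\log(1/\delta)}{\varepsilon^2}.$$

**Proof.** Each class has VC dimension at most $m+1$, so uniform convergence (Theorem 15, with $\gamma=1/2$) gives the upper bound.

We prove the lower bounds by Corollary 8. Two separated points and $\theta=(\varepsilon,-\varepsilon)$ give the bound $c\ell/\varepsilon^2$. This suffices for $m<4$.

For $m\ge4$, put $r=2\lfloor m/4\rfloor$. Let $\lambda$ be uniform on the points $x_{ij}=(e_i,e_j,0)$, where $e_1,\dots,e_r$ is the standard basis of $\mathbb R^r$. For nonempty $A,B\subseteq\{1,\dots,r\}$, put $v=(1_A,1_B,0)$. The set $\{x_{ij}:i\in A,j\in B\}$ is cut out by the orthant $x\le v$, and by the halfspace $v^\top x\ge3/2$. It is also cut out by a ball centred at $v$, since the $x_{ij}$ have equal norms.

Let $s,s'$ be independent and uniform among sign vectors of length $r$ with sum zero. Set $\theta(x_{ij})=2\varepsilon s_is'_j$. Its integral over $\{s_i=s'_j=1\}$ is $\varepsilon/2$, so $\theta\in\Theta(\mathcal F,\lambda,\varepsilon)$.

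Two independent draws have inner product $4\varepsilon^2UU'$. Here $U,U'$ are independent and symmetric, and each is the mean of $r/2$ signs drawn without replacement from a balanced vector. By Hoeffding (1963, Theorem 4), $\mathbf E\,e^{yU}\le e^{y^2/r}$. With $G$ standard normal and $0\le y<r/2$, it follows that
$$\mathbf E\cosh(yUU')\le\mathbf E\,e^{y^2U^2/r}=\mathbf E\,e^{\sqrt{2/r}\,yGU}\le\mathbf E\,e^{2y^2G^2/r^2}=(1-4y^2/r^2)^{-1/2}.$$
At $y=r/4$ this is less than $3$. Hence the prior is $r/(16\varepsilon^2)$-diffuse. ∎

### 6.3 Comparison with the VC Dimension

The next result shows that the VC dimension cannot replace $\tau_\delta$ in Theorem 11.

**Proposition 13.** *Every class of VC dimension $d\ge2$ satisfies*
$$c\big(\sqrt{d\ell}+\ell\big)\le\tau_\delta(\mathcal F)\le C(d+\ell).$$
*For each $1\le m<d$, there is a class of VC dimension $d$ with $\tau_{1/3}(\mathcal F)\asymp\sqrt d+m$.*

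**Proof.** The upper bound follows from Theorem 11 and uniform convergence.

For the lower bound we use (5) and the prior of Paninski (2008). Let $\lambda$ be uniform on $r=\lfloor d/2\rfloor$ pairs of points from a shattered set. Let $\theta$ equal $\pm(2,-2)$ on each pair, with independent uniform signs. Then $\theta\in\Theta_\lambda$, and
$$\mathbf E\cosh(t\langle\theta,\theta'\rangle)=\cosh(4t/r)^r\le e^{8t^2/r}.$$
Thus $\tau_\delta(\mathcal F)\ge\sqrt{r\ell/8}$.

For the last claim, let $\mathcal X$ be the disjoint union of $d$ points and $\mathbb R^m$. Let $\mathcal F$ consist of the subsets of the first part and the halfspaces of the second. Its VC dimension is $d$. A test for $\mathcal F$ is a test for each subclass. Conversely, tests for the two subclasses can be combined after a constant number of repetitions. For small $\varepsilon$, (2) and the bounds of Proposition 12 therefore give $n_{\mathcal F}(\varepsilon,1/3)\asymp(\sqrt d+m)/\varepsilon^2$. Theorem 11 completes the proof. ∎

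## 7. Conclusion

We have shown that the second moment lower bound is attained, up to a universal constant, for every set of bounded alternatives. This characterizes two-sample testing against any function class for bounded densities. It also gives the coefficient of $\varepsilon^{-2}$, up to universal constants, in the distribution-free sample complexity of every VC class.

We have not determined the distribution-free sample complexity of a general class when $\varepsilon>d^{-C_0d}$. Other terms must appear: by (2), the formula of Theorem 11 already fails for the class of all subsets when $\varepsilon\gg d^{-1/4}$. Our threshold comes from working with a whole net of $\mathcal F$, whose covariance matrix we estimate. It remains open whether $\varepsilon\le d^{-C}$ is enough.

## Appendix A. Proofs for Arbitrary Distributions

We prove Theorem 11, writing $\tau=\tau_\delta(\mathcal F)$. Appendix A.1 states two known results. Appendices A.2 and A.3 contain the upper and lower bounds.

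### A.1 Preliminary Theorems

**Theorem 14** (Haussler, 1995). *Let $\mathcal F$ have VC dimension $d$, let $\lambda$ be a probability measure, and let $0<\gamma\le1$. A subclass whose members are pairwise more than $\gamma$ apart in $L^1(\lambda)$ has at most $e(d+1)(2e/\gamma)^d$ elements.*

A maximal such subclass approximates every member of $\mathcal F$ to within $\gamma$. We call it a $\gamma$-net.

**Theorem 15** (Li et al., 2001; see Har-Peled and Sharir, 2011, for this form). *Let $\mathcal G$ be a countable class of sets of VC dimension at most $d$, and let $\alpha,\beta,\gamma\in(0,1/2]$. Let $\hat p$ be the empirical measure of at least*
$$C\,\frac{d\log(1/\gamma)+\log(1/\beta)}{\alpha^2\gamma}$$
*independent observations from $p$. With probability at least $1-\beta$, every $G\in\mathcal G$ satisfies $|\hat p(G)-p(G)|\le\alpha\max\{p(G),\gamma\}$.*

We shall apply this to the differences $f\setminus f'$ of members of $\mathcal F$. By Sauer's lemma, they form a class of VC dimension at most $Cd$.

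### A.2 Upper Bound

Put $\mu=(p+q)/2$ and $\gamma=1/(8d^2)$. The test has four stages. Each uses fresh observations, equally many from $p$ and $q$, and fails with probability at most $\delta/4$ if the earlier stages succeed.

**Choosing a net.** Let $\mathcal F_0$ be a $\gamma$-net for the pooled empirical measure of $Cd^3\ell$ pairs of observations. Choose it greedily from a fixed enumeration of $\mathcal F$. Its size is $N\le d^{Cd}$. Let $f^0$ denote the first nearest net element to $f$.

The sets $f\setminus f^0$ and $f^0\setminus f$ have empirical mass at most $2\gamma$ in each sample. By Theorem 15 with $\alpha=1/2$, they all have mass at most $4\gamma$ under both $p$ and $q$.

**Testing the remainders.** Let
$$R=\sup_{f\in\mathcal F}\big|\mathbf E_p(f-f^0)-\mathbf E_q(f-f^0)\big|,$$
and let $\hat R$ be its empirical version. Apply Theorem 15 with $4\gamma$ in place of $\gamma$, and with $\alpha=\varepsilon/(80\gamma)\le1/2$. The required sample size is
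$$C\gamma\big(d\log(1/\gamma)+\ell\big)/\varepsilon^2\le C\ell/\varepsilon^2 .$$
Each of the four masses involved is then estimated to within $\varepsilon/20$, so $|\hat R-R|\le\varepsilon/5$.

We reject if $\hat R>\varepsilon/4$. This does not happen when $p=q$, and does happen when $R\ge\varepsilon/2$.

For the remaining alternatives, write $v(x)=(f(x))_{f\in\mathcal F_0}$ and $z=(\mathbf E_pv-\mathbf E_qv)/2$. If $d_{\mathcal F}(p,q)\ge\varepsilon$ and $R<\varepsilon/2$, then $\|z\|_\infty\ge\varepsilon/4$.

**Estimating the covariance.** Let $\lambda$ be the pooled empirical measure of $CN^4\log(2N/\delta)$ pairs. Apply Hoeffding's inequality to the first and second moments of $v$. Every entry of $\operatorname{Cov}_\lambda(v)$ is then within $N^{-2}$ of the corresponding entry of $\operatorname{Cov}_\mu(v)$. Hence
$$S:=\operatorname{Cov}_\lambda(v)+I/N\succeq\operatorname{Cov}_\mu(v).$$

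**Testing the net.** Give $\mathbb R^N$ the inner product $\langle a,a'\rangle_S=a^\top Sa'$. For independent $x\sim p$ and $y\sim q$, set $\xi(a)=a^\top(v(x)-v(y))/2$. With $\theta=S^{-1}z$, we have
$$\mathbf E\,\xi(a)=\langle\theta,a\rangle_S,\qquad\operatorname{Var}\xi(a)\le\tfrac12\operatorname{Var}_\mu(a^\top v)\le\|a\|_S^2 .$$
Since $|p-q|/2\le\mu$ as measures, we also have
$$|a^\top z|\le\mathbf E_\mu|a^\top(v-\mathbf E_\mu v)|\le\|a\|_S,$$
so $\|\theta\|_S\le1$. We apply Theorem 6, with error probability $\delta/4$, to the known set
$$\Theta=\{\theta:\|\theta\|_S\le1,\ \|S\theta\|_\infty\ge\varepsilon/4\}.$$
If this set is empty, we accept. By Lemma 2, this stage needs $CD_\delta(\Theta)$ pairs.

It remains to bound $D_\delta(\Theta)$. Let $\theta$ be drawn from a $t$-diffuse prior on $\Theta$, with $t\ge192\ell/\varepsilon^2$. Define
$$u=\theta^\top(v-\mathbf E_\lambda v)\in L^2(\lambda),\qquad w=\theta/\sqrt N\in\mathbb R^N .$$
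Then $u$ has mean zero, and
$$\|\theta\|_S^2=\|u\|_{L^2(\lambda)}^2+\|w\|_2^2,\qquad(S\theta)_f=\langle u,f\rangle_{L^2(\lambda)}+w_f/\sqrt N .$$
In particular, the maps $\theta\mapsto u$ and $\theta\mapsto w$ have norm at most one. By Lemma 2 and a union bound, with probability at least $1/2$,
$$\frac{\|w\|_\infty^2}{N}\le\frac{\log(8N^2/\delta)}{Nt}\le\frac{3\ell}t\le\frac{\varepsilon^2}{64}.$$
On this event, $\max_{f\in\mathcal F_0}|\langle u,f\rangle|\ge\varepsilon/8$, so $8u/\varepsilon\in\Theta_\lambda$. By Lemma 2, the conditional law of $8u/\varepsilon$ is $(t\varepsilon^2/192)$-diffuse. Therefore $t\le192\tau/\varepsilon^2$, and
$$D_\delta(\Theta)\le192\max\{\tau,\ell\}/\varepsilon^2 .$$

Adding the four sample sizes and using (5), we obtain
$$n_{\mathcal F}(\varepsilon,\delta)\le C\tau/\varepsilon^2+d^{Cd}\ell .$$
For $C_0$ large enough, the second term is at most $\ell/\varepsilon^2\le4\tau/\varepsilon^2$. ∎

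### A.3 Lower Bound

Fix any $t$ with $\ell/8\le t<\tau$, which is possible by (5). Choose a finitely supported $\lambda$ and a $t$-diffuse prior on $\Theta_\lambda$. By Lemma 2, we may shrink each $\theta$ so that
$$\max_{f\in\mathcal F}|\langle\theta,f\rangle|=1 .$$
We shall replace $\theta$ by a function whose supremum norm is bounded in terms of $d$ alone.

**Passing to a net.** For $j\ge0$, let $\mathcal F_j$ be a $4^{-j}$-net in $L^1(\lambda)$, and let $f_j$ be a nearest element to $f$. The differences $f_{j+1}-f_j$ have $L^2$ norm at most $2^{1-j}$. By Theorem 14, there are at most $\exp(Cd(j+1))$ of them.

Apply the tail bound of Lemma 2, allowing failure probability $2^{-j-3}$ at level $j$. With probability at least $3/4$, for all $f$ and $j$,
$$|\langle\theta,f_{j+1}-f_j\rangle|\le C2^{-j}\sqrt{\frac{d(j+1)+\ell}{t}}\le C2^{-j}\sqrt{d(j+1)} .$$
There is $j_0\le C\log d$ for which these bounds sum to at most $1/4$ over $j\ge j_0$. Since $\lambda$ has finite support, $f_j=f$ almost everywhere for large $j$. Hence, on this event,
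$$\max_{f\in\mathcal F_{j_0}}|\langle\theta,f\rangle|\ge3/4. \tag{6}$$
The net has size $N=|\mathcal F_{j_0}|\le d^{Cd}$.

**Projecting onto bounded functions.** Define $V:\mathbb R^N\to L^2(\lambda)$ by
$$Va=\sum_{f\in\mathcal F_{j_0}}a_f(f-\mathbf E_\lambda f).$$
Let $P$ be the orthogonal projection onto the left singular vectors of $V$ with singular value at least $\rho$, where $\rho>0$ is chosen below. Then $P\theta$ has mean zero. Moreover $P\theta=Va$ for some $a$ with
$$\|a\|_2\le\rho^{-2}\|V^*\theta\|_2\le\rho^{-2}\sqrt N .$$
Therefore $\|P\theta\|_\infty\le\|a\|_1\le N/\rho^2$.

For $f\in\mathcal F_{j_0}$, we have $\langle\theta-P\theta,f\rangle=\langle\theta,(I-P)Ve_f\rangle$, and $\|(I-P)Ve_f\|\le\rho$. By Lemma 2 and a union bound, with probability at least $3/4$,
$$\max_{f\in\mathcal F_{j_0}}|\langle\theta-P\theta,f\rangle|\le C\rho\sqrt{\frac{\log N+\ell}{t}}\le\frac14, \tag{7}$$
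where we take $\rho=c/N$ with $c$ small enough. Thus $\|P\theta\|_\infty\le CN^3$. This is at most $1/\varepsilon$ when $C_0$ is large enough.

**Applying the bounded case.** The events (6) and (7) hold together with probability at least $1/2$. When they do, $\varepsilon P\theta\in\Theta(\mathcal F,\lambda,\varepsilon)$. By Lemma 2, the conditional law of $\varepsilon P\theta$ is $t/(3\varepsilon^2)$-diffuse. Theorem 7 now gives
$$n_{\mathcal F}(\varepsilon,\delta)\ge n_{\mathcal F,\lambda}(\varepsilon,\delta)\ge\frac t{42\,\varepsilon^2}.$$
Letting $t$ increase to $\tau$ completes the proof. ∎
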